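# Local Asymptotic Mixed Normality and Efficient Estimation for a Class of Nonsynchronously Observed Pure-Jump SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact likelihood of a $d$-dimensional pure-jump stochastic differential equation whose components are observed at high frequency on different grids. The coefficients are smooth and bounded, and the scale is uniformly elliptic. The noise is a Gaussian-mixture Lévy process whose small-time stable limit is known and has index $\beta\in[1,2)$. Isotropic stable and normal inverse Gaussian processes are examples. The horizon is fixed, or it grows subject to a step-size condition and, for state-dependent coefficients, ergodicity.

We assume identifiability and exogenous observation times with moment bounds on their local counts and gaps. We prove local asymptotic mixed normality along subsequences, and along the whole sequence for stationary ergodic sampling, including Poisson sampling. With about $n$ observations at spacing $h_n$, the optimal rates are $\sqrt n$ for the scale and $\sqrt n\,h_n^{1-1/\beta}$ for the drift. Averaging the nonsynchronous Gaussian quasi-likelihood over a stable clock, block by block, gives an efficient estimator.

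## 1 Introduction

Let $J$ be a $d$-dimensional pure-jump Lévy process, and let $X=(X^1,\dots,X^d)$ solve
$$dX_t=A(X_t,\alpha)\,dt+C(X_{t-},\gamma)\,dJ_t,\qquad X_0=x_0.$$
The parameter $\theta=(\alpha,\gamma)$ lies in a product $\Theta$ of two bounded convex domains, and $\theta_0\in\Theta$ is its true value. Each component is recorded on its own grid in $[0,T_n]$, where $T_n=nh_n$ and the spacing is of order $h_n$. We ask how accurately $\theta$ can be estimated, and by which estimator.

For diffusions these questions have been studied in depth. Hayashi and Yoshida [7] estimated the covariation without synchronizing the data, and Ogihara and Yoshida [17] introduced a Gaussian quasi-likelihood built from the overlaps of the observation intervals. Ogihara [14] proved local asymptotic mixed normality (LAMN) and efficiency for bivariate diffusions, and treated a growing horizon in [15].

For pure-jump models, the efficiency results known to us concern data on a single grid. They include [1, 8] for Lévy processes, [5] for equations with constant scale, and [11] for stable Ornstein–Uhlenbeck processes. Masuda [13] and Clément and Gloter [4] developed stable quasi-likelihood methods. Clément [3] proved asymptotic equivalence with the Euler scheme in dimension one, with bounded jumps when the scale is not constant.

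For nonsynchronous jump data, Bücher and Vetter [2] estimated tail integrals of the Lévy measure. The closest work is Ogihara and Uehara [16]. For $d=2$, constant coefficients and general pure-jump noise with finite moments, they show that Gaussian quasi-likelihood estimators are asymptotically normal at rate $\sqrt{T_n}$. They require several functionals of the sampling scheme to converge, and their condition on short intervals excludes Poisson sampling. They give no efficiency bound.

This paper finds the bound, and attains it, for a class of locally stable noises with index $\beta\in[1,2)$. The dimension is arbitrary, and the coefficients are bounded and may depend on the state. Intervals may be arbitrarily short, and the sampling scheme need not be mixing or stationary. On models covered by both papers, the rates improve on $\sqrt{T_n}$ by the factor $h_n^{-1/2}$ for the scale and $h_n^{1/2-1/\beta}$ for the drift. The stable limit of the noise is taken as known. Noise with independent components, as in the simulations of [16], is not covered.

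The difficulty is that overlapping intervals link all the observations, and Gaussian matrix expansions no longer control this dependence. We add fictitious synchronous observations at the ends of long blocks and prove that they carry a vanishing fraction of the Fisher information (Proposition 4.3). Augmenting the data in this way follows Gloter and Gobet [6]; see Le Cam and Yang [12] for information loss in general. Our proof of the proposition is motivated by Peligrad's conditioning on block endpoints [18] and van Handel's use of positive densities [20]. It requires no rate of filter forgetting. Blocks also appear in [16], as a computational device.

Section 2 states the main results. Section 3 treats random sampling schemes. Section 4 contains the proofs, except for an Euler approximation proved in the appendix.

## 2 Main results

For a process $U$ and an interval $I$ with endpoints $s<t$, write $U(I)=U_t-U_s$.

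Fix $\beta\in[1,2)$ and a centered probability measure $\Lambda$ on $\mathbb R^d$ with bounded support. Both are known. Let $\rho_*(ds)\propto s^{-1-\beta/2}ds$ be the Lévy measure of the subordinator with Laplace exponent $v^{\beta/2}$.

**Assumption (A1).** $S$ is a driftless subordinator with Lévy measure $g\rho_*$, where $g\ge0$ is bounded and $\int|g-1|\,d\rho_*<\infty$. Its jumps carry independent marks $\xi_s\sim N(0,I)$ and $\chi_s\sim\Lambda$, and
$$J_t=\sum_{s\le t}\sqrt{\Delta S_s}\,\xi_s+R_t,\qquad R_t=\sum_{s\le t}\sqrt{\Delta S_s}\,\chi_s .$$

The series converge in $L^2$ conditionally on $S$. The function $g$ need not be known. For $\Lambda=\delta_0$, the choice $g=1$ gives the isotropic stable process. The choice $g(s)=e^{-\kappa s}$ gives the normal tempered stable process, which is normal inverse Gaussian when $\beta=1$. Other $\Lambda$ allow skewed and non-elliptical noise.

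Write $S^*,R^*,J^*$ for the processes with $g=1$. Then $Ee^{iv\cdot J^*_t}=e^{-t\Psi(v)}$, where
$$\Psi(v)=\iint\big(1-e^{-s|v|^2/2+i\sqrt s\,v\cdot\chi}\big)\Lambda(d\chi)\rho_*(ds).$$
This function is homogeneous of degree $\beta$ and smooth away from $0$.

**Assumption (A2).** $A$, $C$ and their derivatives up to order four are bounded and continuous on $\mathbb R^d\times\bar\Theta$. The $d\times d$ matrix $C$ has a bounded inverse.

**Assumption (A3).** One of the following holds.

- **(F)** $T_n=T$ is fixed. We set $\pi=T^{-1}\int_0^T\delta_{X_t}dt$.
- **(E)** $T_n\to\infty$ and $nh_n^{2/\beta}=O(n^{-\delta_0})$ for some $\delta_0>0$. Under $\theta_0$, the transition law $P_t(x,\cdot)$ converges in total variation to a probability $\pi$ for every $x$. If the coefficients do not depend on $x$, this convergence is not required, and $\pi=\delta_{x_0}$.

In case (F), the step-size condition of (E) holds with $\delta_0=2/\beta-1$.

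We observe $X^l_{h_nt}$ for $t\in\Pi_n^l$, where $\Pi^l_n\subset[0,n]$ is a finite set containing $0$. These sets are deterministic in this section. Their points and the integers divide $[0,n]$ into intervals, which we call *cells*. Let $N_{n,j}$ be the number of cells in $[j-1,j]$, and let
$$G_{n,j}=\max_l\big\{j-\max(\Pi_n^l\cap[0,j])\big\}.$$

**Assumption (A4).** For every $q>0$, $\ \sup_n n^{-1}\sum_{j=1}^n(N_{n,j}^q+G_{n,j}^q)<\infty$.

Put
$$\mathfrak d(x,\gamma)=\sup_{|v|=1}\big|\operatorname{Re}\Psi(C(x,\gamma)^\top v)-\operatorname{Re}\Psi(C(x,\gamma_0)^\top v)\big|.$$
For $\Lambda=\delta_0$, this is comparable to $|CC^\top(x,\gamma)-CC^\top(x,\gamma_0)|$.

**Assumption (A5).** Under $\theta_0$ there is an almost surely positive $\iota$ such that, for all $\theta$,
$$\int\mathfrak d(x,\gamma)^2\pi(dx)\ge\iota|\gamma-\gamma_0|^2,\qquad \int|A(x,\alpha)-A(x,\alpha_0)|^2\pi(dx)\ge\iota|\alpha-\alpha_0|^2 .$$

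We now construct the estimator. A *block* is a closed interval $B\subset[0,n]$ with integer endpoints. List as $(l_i,I_i)$ the pairs in which $I_i\subset B$ is an interval between consecutive points of $\Pi_n^{l_i}$. For $\eta=(a,c)\in\mathbb R^d\times GL_d$, let
$$Z_t=at+cJ_t^*,\qquad Y_B=(Z^{l_i}(I_i))_i .$$
With $\phi(\cdot;\mu,\Sigma)$ the normal density, $Y_B$ has density
$$f_B(y;\eta)=E\big[\phi(y;\mu,\Sigma)\big],\tag{2.1}$$
$$\mu_i=\big[a|I_i|+cR^*(I_i)\big]_{l_i},\qquad \Sigma_{ij}=[cc^\top]_{l_il_j}\,S^*(I_i\cap I_j).$$
Here $\Sigma$ is the overlap matrix of [16, 17], with lengths measured by the clock $S^*$. An empty list gives $f_B=1$. Set
$$s_B=\partial_\eta\log f_B,\qquad \mathcal I_B(c)=E[s_Bs_B^\top(Y_B;\eta)].$$
The information $\mathcal I_B$ does not depend on the location parameter $a$.

Let $\mathcal B_m$ be the partition of $[0,n]$ into blocks of length $m$, the last possibly shorter. Choose powers of two $m_n\to\infty$ with $m_n=n^{o(1)}$, and write $\mathcal B_{m_n}=\{B_k\}$. Let $Y_k=h_n^{-1/\beta}(X^{l_i}(h_nI_i))_i$ be the rescaled increments observed inside $B_k$. Let $\hat X_k$ consist of the latest observation of each component at or before the start of $B_k$. Define
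$$\varepsilon_n=h_n^{1-1/\beta},\qquad \eta_n(x,\theta)=\big(\varepsilon_nA(x,\alpha),C(x,\gamma)\big),$$
$$\mathbb H_n(\theta)=\sum_k\log f_{B_k}\big(Y_k;\eta_n(\hat X_k,\theta)\big),\qquad \hat\theta_n\in\operatorname*{argmax}_{\bar\Theta}\mathbb H_n .$$

Finally, treating $C$ as a vector, put
$$D(x)=\operatorname{diag}\big(\partial_\alpha A(x,\alpha_0),\partial_\gamma C(x,\gamma_0)\big),\qquad \Phi_B(x)=D(x)^\top\mathcal I_B(C(x,\gamma_0))D(x),$$
$$r_n=n^{-1/2}\operatorname{diag}(\varepsilon_n^{-1}I,I),\qquad \Delta_n=r_n\partial_\theta\mathbb H_n(\theta_0),\qquad \Gamma_n=\frac1n\sum_k\Phi_{B_k}(\hat X_k).$$
Let $P^n_\theta$ be the exact law of the observations.

**Theorem 2.1.** *Assume (A1)–(A5). The following hold under $P^n_{\theta_0}$.*

*(i) For every $u$,*
$$\log\frac{dP^n_{\theta_0+r_nu}}{dP^n_{\theta_0}}=u^\top\Delta_n-\frac12u^\top\Gamma_nu+o_p(1).$$

*(ii) Every subsequence has a further subsequence along which*
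$$(\Delta_n,\Gamma_n)\xrightarrow{d}(\Gamma^{1/2}\mathcal N,\Gamma).\tag{2.2}$$
*Here $\Gamma$ is almost surely positive definite, and $\mathcal N$ is standard normal and independent of $\Gamma$. In case (E), $\Gamma$ is nonrandom.*

**Theorem 2.2.** *Assume (A1)–(A5), and let $\hat\Gamma_n=-r_n\partial^2_\theta\mathbb H_n(\hat\theta_n)r_n$. Under $P^n_{\theta_0}$, along the whole sequence,*
$$r_n^{-1}(\hat\theta_n-\theta_0)=\Gamma_n^{-1}\Delta_n+o_p(1),\qquad \hat\Gamma_n^{1/2}r_n^{-1}(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,I).$$

Along any sequence satisfying (2.2), the model is therefore LAMN. Jeganathan's minimax theorem [10] gives, for all estimators $\tilde\theta_n$ and bounded continuous nondecreasing losses $w$ with $w(0)=0$,
$$\lim_{M\to\infty}\liminf_n\sup_{|u|\le M}E_{\theta_0+r_nu}\,w\big(|r_n^{-1}(\tilde\theta_n-\theta_0)-u|\big)\ge E\,w(|\Gamma^{-1/2}\mathcal N|).$$
By Theorem 2.2 and Le Cam's third lemma, the normalized error of $\hat\theta_n$ converges to $\Gamma^{-1/2}\mathcal N$ under every local alternative. Thus $\hat\theta_n$ is regular and efficient. It does not use $g$, although the bound applies to a statistician who knows $g$.

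## 3 Sufficient conditions for the assumptions

In this section the observation times are random and independent of $J$, and their law does not depend on $\theta$. They are included in the data.

**Proposition 3.1.** *Assume (A1)–(A3), (A5), and $\sup_{n,j}E[N_{n,j}^q+G_{n,j}^q]<\infty$ for every $q$. Then the conclusions of Theorem 2.1(i) and Theorem 2.2 hold.*

The moment condition follows from (B1-$q$) and (B2-$q$) of [16], taken for all $q$. Their conditions on inverse interval lengths, mixing and convergence of sampling functionals are not needed.

**Proposition 3.2.** *Assume (A1)–(A3) and (A5). Let $\Pi_n^l=(\Pi^l\cap[0,n])\cup\{0\}$, where $(\Pi^1,\dots,\Pi^d)$ is a point process on $\mathbb R$ that is stationary and ergodic under the unit shift. Suppose that, for each $l$, the number of points in $[0,1]$ and the distance from $0$ to the preceding point have all moments.*

*Then $n^{-1}\mathcal I_{[0,n]}(c)$ converges almost surely to a nonrandom matrix $\mathcal I(c)$. Both theorems hold, and (2.2) holds along the whole sequence with*
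$$\Gamma=\int D(x)^\top\mathcal I(C(x,\gamma_0))D(x)\,\pi(dx).$$

This covers independent Poisson processes with arbitrary positive intensities, and staggered grids of period one.

## 4 Proofs

### 4.1 Preparation

We use the following notation.

- $K$ is a constant that may change from line to line. Subscripts show further dependence.
- $a_n\preceq b_n$ means $a_n=O(n^\delta b_n)$ for every $\delta>0$, uniformly over blocks and cells.
- $N_B$ is the number of cells in $B$, and $h=h_n$.
- $\mathcal K$ is a compact subset of $\mathbb R^d\times GL_d$ containing every $\eta_n(x,\theta)$.
- $(\mathcal F_t)$ is the filtration of the marked jump measure of $S$.

By (A3) and (A4),
$$\max_j(N_{n,j}+G_{n,j})\preceq1,\qquad h^{1/\beta}\le Kn^{-(1+\delta_0)/2},\qquad \sqrt n\,\varepsilon_n\ge n^{(2-\beta)/4}/K.\tag{4.1}$$

There is $b>0$ such that, for $0<t\le1$, and for all $t>0$ when $g=1$,
$$Ee^{bt^{2/\beta}/S_t}\le K,\qquad E\big[e^{b|R_t|^2/S_t}\mid S\big]\le K,\qquad P(S_t>x)\le Ktx^{-\beta/2}.\tag{4.2}$$
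Indeed, the Laplace exponent of $S$ is at least $v^{\beta/2}-K$. Hence $P(t^{-2/\beta}S_t\le x)\le Ke^{vx-\sqrt v}$ for $v\ge1$, and $v=1/(4x^2)$ gives the first bound. The second follows from Hoeffding's lemma. The third holds because $S_t$ is stochastically smaller than $S^*_{Kt}$.

Let $Q_\eta$ be the law of $(S^*,R^*,Z)$. The *cell data* $(S^*(e),R^*(e),Z(e))$ are independent over cells $e$. For a value $(s,r,z)$ of these data, put
$$\lambda_e(\eta)=\log\phi(z;a|e|+cr,\,scc^\top),\qquad \mathcal U_e=1+\frac{|e|^{2/\beta}+|r|^2+|z|^2}{s}.$$
Since $|e|^2\le|e|^{2/\beta}$,
$$\sup_{\mathcal K}\big(|\partial_\eta\lambda_e|+|\partial^2_\eta\lambda_e|\big)\le K\mathcal U_e.\tag{4.3}$$
By (4.2), every moment of $\mathcal U_e$ is bounded, however short the cell is.

Under $Q_\eta$, the score $\sigma_B=\sum_{e\subset B}\partial_\eta\lambda_e$ is a sum of independent centered terms. Fisher's identity gives $s_B=E[\sigma_B\mid Y_B]$, so
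$$\|s_B\|_p\le\|\sigma_B\|_p\le K_p\sqrt{N_B}.\tag{4.4}$$

Define $Y_{B^+},s_{B^+},\mathcal I_{B^+}$ in the same way after adding both endpoints of $B$ to every $\Pi_n^l$. Then (4.4) also holds for $s_{B^+}$. Information increases with the data and is additive over independent data. Hence, if $B$ is partitioned into blocks $B'$,
$$\sum\mathcal I_{B'}\le\mathcal I_B\le\mathcal I_{B^+}\le\sum\mathcal I_{B'^+}.\tag{4.5}$$

An increment over $I$ is called *normalized* when it is divided by $|I|^{1/\beta}$.

**Lemma 4.1.** *Let $I_i$ be intervals made of cells of a block with $N$ cells, nonoverlapping when their labels $l_i$ agree. Let $f(y;\eta)$ be the density of the normalized increments $|I_i|^{-1/\beta}Z^{l_i}(I_i)$. Then, for $0\le j\le3$,*
$$\sup_{\mathcal K}|\partial_\eta^j\log f(y;\eta)|\le K\{N\log(2+|y|)\}^K.$$

*Proof.* Use (2.1), with $\mu,\Sigma,\phi$ now referring to normalized increments. There are at most $dN$ increments. Put $\tilde S_i=|I_i|^{-2/\beta}S^*(I_i)$ and $\mathsf D=\operatorname{diag}(\tilde S_i)$.

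The matrix $\Sigma$ is a linear, order-preserving function of $cc^\top$, and equals $\mathsf D$ when $cc^\top=I$. Thus $\mathsf D/K\le\Sigma\le K\mathsf D$, and its derivatives lie between $\pm K\mathsf D$. Set
$$\mathsf u=\sum_i\Big(\frac1{\tilde S_i}+\frac{|R^*(I_i)|^2}{S^*(I_i)}\Big),\qquad \mathsf q=(y-\mu)^\top\Sigma^{-1}(y-\mu).$$
Since $|I_i|^{2-2/\beta}\le N$, we have $|\mathsf D^{-1/2}\mu|^2+|\mathsf D^{-1/2}\partial_\eta\mu|^2\le KN\mathsf u$. Therefore
$$|\partial^j_\eta\phi|\le K(N+\mathsf q+N\mathsf u)^j\phi,\qquad \phi\le K^N(1+\mathsf u)^{dN}e^{-\mathsf q/2}.\tag{4.6}$$
Convexity and (4.2) give $Ee^{2b'\mathsf u/N}\le K$ for some $b'>0$. Also $(1+\mathsf u)^{dN}\le(KN^2)^{dN}e^{b'\mathsf u/N}$. These bounds justify differentiation under the expectation and show that
$$E[\phi\,e^{\Xi}]\le e^{KN^2},\qquad \Xi=\mathsf q/2+b'\mathsf u/N.$$

For a lower bound on $f$, put $w=2+|y|$. Consider the event that every cell satisfies
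$$w^2\le|e|^{-2/\beta}S^*(e)\le2w^2,\qquad |R^*(e)|^2\le KS^*(e).$$
It has probability at least $(Kw^\beta)^{-N}$. On it, $w^2/N\le\tilde S_i\le2w^2$, $\mathsf u\le KN^2$ and $\mathsf q\le KN^3$. Hence $\log f\ge-KN^3\log w$, which proves the case $j=0$.

Under the probability $(\phi/f)\,dP$, we now have $\log Ee^\Xi\le KN^3\log w$. Thus the $j$th moment of $\Xi$ is at most $K(N^3\log w)^j$. By (4.6), $|\partial_\eta^jf|/f$ satisfies the asserted bound, and so does $|\partial^j_\eta\log f|$. ∎

In particular, $Es_B=0$ and $E\,\partial_\eta s_B=-\mathcal I_B$. Differentiating $\int s_Bs_B^\top f_B$, and using (4.4), also gives
$$\sup_x|\Phi_B(x)|\le KN_B,\qquad \operatorname{Lip}(\Phi_B)\le KN_B^K.\tag{4.7}$$

Write $H^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. The next lemma is a multivariate counterpart of the estimates in [3]. It is proved in the appendix.

**Lemma 4.2.** *Let $X^x$ be the solution started at $x$. For every $\delta>0$, uniformly in $x$, $\theta$ and $0<t\le1$,*
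$$H^2\big(\mathcal L(X_t^x),\ \mathcal L(x+tA(x,\alpha)+C(x,\gamma)J_t)\big)\le K_\delta\,t^{2/\beta-\delta}.$$

Let $\bar X$ be the Euler scheme driven by $J$, with coefficients frozen on each interval $he$. Write $\bar X_e$ for its value at the start of that interval. By successive integration, the Hellinger affinity of two Markov chains is at least the product of the infima of their one-step affinities. Thus the laws of $X$ and $\bar X$ at the cell endpoints satisfy
$$H^2\le K_\delta\,nh^{2/\beta-\delta}\to0\tag{4.8}$$
for small $\delta$, uniformly in $\theta$.

Statements about the laws of statistics therefore transfer from $\bar X$ to $X$. So does the likelihood expansion, because densities satisfy
$$\Big|\frac{p_1}{p_0}-\frac{\bar p_1}{\bar p_0}\Big|\le\frac{|p_1-\bar p_1|}{p_0}+\frac{\bar p_1}{\bar p_0}\,\frac{|p_0-\bar p_0|}{p_0}.$$
*From now on, all data and likelihoods are those of $\bar X$.*

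Conditionally on $S$, the process $J$ is a square-integrable martingale. Hence
$$E[|\bar X_{t+v}-\bar X_t|^2\mid\mathcal F_t,S]\le K(v^2+S_{t+v}-S_t).$$
By (4.2), for $v\le1$,
$$\begin{aligned}E[|\bar X_{t+v}-\bar X_t|\wedge1\mid\mathcal F_t]&\le Kv^{1/\beta}(1+|\log v|),\\ E[|\bar X_{t+v}-\bar X_t|^{1/2}\mid\mathcal F_t]&\le Kv^{1/(2\beta)}.\end{aligned}\tag{4.9}$$
The same bounds hold for $X$.

### 4.2 The information at the ends of a block

**Proposition 4.3.** *Under (A4), as $m\to\infty$ through powers of two,*
$$\varrho(m):=\limsup_n\frac1n\sum_{B\in\mathcal B_m}\sup_{\mathcal K}\operatorname{tr}(\mathcal I_{B^+}-\mathcal I_B)\to0 .$$

*Proof.* We work under $Q_\eta$, with all bounds uniform on $\mathcal K$. Fix $\epsilon>0$ and a power of two $r\le m$. Call a member of $\mathcal B_r$ *good* if it has at most $r^2$ cells and contains a point of every $\Pi_n^l$. By (A4) and Markov's inequality, the other members have total length at most $Kn/r+r$.

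*Step 1: two nested blocks with almost the same score.* Let $B\in\mathcal B_m$ have $N$ cells and contain more than $2M$ good intervals, where $M$ will be chosen below. For $j\le M$, let $O_j$ and $O_j'$ be the $j$th good intervals from the left and from the right. Let $U_j$ be the smallest block containing both, and $U_j'$ the block between them. Then
$$B\supset U_1\supset U_1'\supset\dots\supset U_M\supset U_M'.$$

For a block $U\subset B$, let $\mathcal G(U)$ be generated by $Y_{U^+}$ and all cell data in $B\setminus U$. These $\sigma$-fields increase as $U$ shrinks. By independence,
$$F(U):=E[\sigma_B\mid\mathcal G(U)]=s_{U^+}+\sigma_{B\setminus U}.$$
Along the displayed chain, $F$ is a martingale with second moment at most $KN$. So for some $j$,
$$E|F(U_j')-F(U_j)|^2\le KN/M.$$
Fix this $j$ and drop it from the notation. Since $O\cup O'$ has at most $2r^2$ cells and $N\ge M$,
$$E|s_{U^+}-s_{U'^+}|^2\le K_rN/M.\tag{4.10}$$

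*Step 2: removing the fictitious observations.* Let $V$ consist of the normalized entries of $Y_{U^+}$ that are absent from $Y_U$. They run from an endpoint of $U$ to the nearest observation time inside $U$. Because $O$ and $O'$ are good, they are entries of $(Y_{O^+},Y_{O'^+})$. Let $V'$ consist of the other normalized entries of that pair.

The vector $(V,V')$ is independent of $Y_{U'^+}$, and $Y_U$ is a function of $(V',Y_{U'^+})$. Write $s_{U^+}=\varphi(V,Y_U)$. Let $\tilde V$ be uniform on the unit ball and independent of everything else, and put $\tilde s=\varphi(\tilde V,Y_U)$.

By Lemma 4.1, on any fixed ball the density of $(V,V')$ is bounded below and that of $V'$ is bounded above. The bounds depend only on $r$ and the radius. Thus, on $\{|V'|\le L\}$, the law of $(\tilde V,V',Y_{U'^+})$ is at most $K_{r,L}$ times the law of $(V,V',Y_{U'^+})$.

Replacing $V$ by $\tilde V$ leaves $s_{U'^+}$ unchanged. Applying (4.10) under both laws gives
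$$E\big[|\tilde s-s_{U^+}|^2;\ |V'|\le L\big]\le K_{r,L}N/M.$$
Also $P(|V'|>L)\le K_rL^{-1/2}$.

Let $\mathsf p$ be the projection onto the ball of radius $L'\sqrt N$. The fourth-moment bound in (4.4) yields
$$E|s_{U^+}-\mathsf p\tilde s|^2\le N\Big(\frac K{L'^2}+\frac{K_rL'^2}{\sqrt L}+\frac{K_{r,L}}M\Big).$$
Choose $L'$, then $L$, then $M=M(\epsilon,r)$, so that the right side is at most $\epsilon N$.

The variable $\mathsf p\tilde s$ is a function of $(Y_B,\tilde V)$. Moreover, $s_B=E[F(U)\mid Y_B,\tilde V]$ is the best such approximation of $F(U)$. Therefore
$$\begin{aligned}\operatorname{tr}(\mathcal I_{B^+}-\mathcal I_B)&=E|F(B)-s_B|^2\le E|F(U)-s_B|^2\\&\le E|F(U)-\mathsf p\tilde s|^2\le2\epsilon N+KN',\end{aligned}$$
where $N'$ counts the cells of $B$ outside $U_M'$. If $B$ has at most $2M$ good intervals, the final bound holds with $N'=N$.

*Step 3: summation.* The cells counted by the numbers $N'$ lie in at most $Kn/r+r+2Mr(n/m+1)$ unit intervals. The Cauchy–Schwarz inequality and (A4) give
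$$\varrho(m)\le K\epsilon+K(1/r+Mr/m)^{1/2}.$$
Let $m\to\infty$, and then $r\to\infty$ and $\epsilon\to0$. ∎

Since $m$ divides $m_n$ for large $n$, (4.5) gives
$$\frac1n\sum_k\sup_{\mathcal K}\operatorname{tr}(\mathcal I_{B_k^+}-\mathcal I_{B_k})\to0.\tag{4.11}$$

### 4.3 Approximation within a block

The cell data of the Euler scheme are
$$\big(h^{-2/\beta}S(he),\ h^{-1/\beta}R(he),\ h^{-1/\beta}\bar X(he)\big).$$
Given the past and the first two entries, the third has log-density $\lambda_e(\eta_n(\bar X_e,\theta))$.

Let $E_k$ be conditional expectation at the start of $B_k$. Put $\eta_k=\eta_n(\hat X_k,\theta_0)$, and write $Q_k$ for $Q_{\eta_k}$ and for its expectation. Let $Y_k^+$ be the Euler analogue of $Y_{B_k^+}$, with normalized version $\tilde Y_k^+$. Set
$$\mathcal E_k=\log(2+|\tilde Y_k^+|)+\sum_{e\subset B_k}\mathcal U_e .$$
By (4.1), (4.2) and (4.9), every moment of $\mathcal E_k$ is $\preceq1$ under both $E_k$ and $Q_k$.

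Let $\psi_k(\theta)$ be functions of the past and of the cell data in $B_k$. We call them *tame* if $\sup_\theta|\psi_k(\theta)|\le K\mathcal E_k^K$. The $\eta$-derivatives of orders one to three of the block log-densities are tame by Lemma 4.1.

**Lemma 4.4.** *For tame $\psi_k$,*
$$E\sum_k\sup_\theta|E_k\psi_k-Q_k\psi_k|=o(\sqrt n).$$
*If $\partial_\theta\psi_k$ is also tame, then for every $\delta>0$,*
$$\sup_\theta\Big|\sum_k(\psi_k-Q_k\psi_k)\Big|=O_p(n^{1/2+\delta}).$$

*Proof.* By (4.1) and (4.9),
$$\max_k\sum_{e\subset B_k}E\big[|\bar X_e-\hat X_k|\wedge1\big]\preceq h^{1/\beta}.\tag{4.12}$$

Let $\tau_k$ be the total variation distance between the conditional law of the cell data in $B_k$ and their law under $Q_k$. Couple the two laws one cell at a time. The marked jump intensities differ by a finite measure. By this and stable scaling, the first two entries can be made equal except with probability $Kh|e|$.

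Given these entries, the third entries are Gaussian. By (4.2), their total variation distance, averaged over the first two entries, is at most $K|\eta_n(\bar X_e,\theta_0)-\eta_k|$. Thus (4.12) gives $E\tau_k\preceq h^{1/\beta}$.

For each $p>1$, Hölder's inequality gives $\sup_\theta|E_k\psi_k-Q_k\psi_k|\preceq\tau_k^{1-1/p}$. Taking $p$ large and using (4.1) proves the first assertion.

By Burkholder's inequality, $\sum_k(\psi_k-E_k\psi_k)$ and its gradient have $L^p$ norms $\preceq\sqrt n$. Sobolev's inequality on $\Theta$, with $p>\dim\Theta$, proves the second assertion. ∎

### 4.4 Asymptotic behavior of $\Gamma_n$

For $t\in[0,1]$, define
$$\Gamma_n(t)=\frac1n\sum_{B_k\subset[0,tn]}\Phi_{B_k}(\hat X_k),\qquad F_n(t,x)=\frac1n\sum_{B_k\subset[0,tn]}\Phi_{B_k}(x).$$
Also put $\pi_n=n^{-1}\sum_k|B_k|\delta_{\hat X_k}$.

**Lemma 4.5.** *Every subsequence has a further subsequence along which $F_n$ converges locally uniformly. Along it, $\Gamma_n(t)$ converges in probability, for each $t$, to a continuous process $\Gamma(t)$, which is nonrandom in case (E). If $F_n(t,x)\to t\Phi(x)$, then $\Gamma(1)=\pi(\Phi)$. Moreover, $\pi_n\to\pi$ weakly in probability.*

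*Proof.* Split each $B_k$ into blocks of fixed length $m$. By (4.5), (4.7) and (A4), any random points $x_k,x_k'$ satisfy
$$\frac1n\sum_kE|\Phi_{B_k}(x_k)-\Phi_{B_k}(x_k')|\le K\varrho(m)+o(1)+K_m\max_kE[|x_k-x_k'|\wedge1].\tag{4.13}$$
By Proposition 4.3, $F_n$ is asymptotically equicontinuous in $x$. By (4.7) and the Cauchy–Schwarz inequality, the increments of $F_n$ and $\Gamma_n$ between $t$ and $t'$ are at most $K|t-t'|^{1/2}+o(1)$. The Arzelà–Ascoli argument gives the subsequence, and any limit $\Gamma(t)$ is continuous.

*Case (F).* The Euler scheme converges: $\sup_{t\le T}E[|\bar X_t-X_t|\wedge1]\to0$. This follows by conditioning on $S$ and using Gronwall's inequality for the clock $t+S_t$, together with dominated convergence.

Replace $\hat X_k$ by $X_{iT/q}$ when $B_k$ starts in $[in/q,(i+1)n/q)$. By (4.9) and (4.13), the $L^1$ error vanishes as $n\to\infty$ and then $q\to\infty$. For $t=1$, the modified sum is
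$$\sum_{i<q}\big\{F_n((i+1)/q,X_{iT/q})-F_n(i/q,X_{iT/q})\big\}+o(1),$$
and other $t$ are handled in the same way. These sums converge for fixed $q$, so $\Gamma_n(t)$ is Cauchy in $L^1$. If $F_n\to t\Phi$, their limits are Riemann sums for $\pi(\Phi)$.

*Case (E).* We show that $\Gamma_n(t)-\pi(F_n(t,\cdot))\to0$ in probability. This is trivial for constant coefficients. Otherwise, (4.13) and (4.8) let us replace $\hat X_k$ by $X_{t_k}$, where $t_k=h\min B_k$.

Put $\varphi_k=\Phi_{B_k}-\pi(\Phi_{B_k})$. For $k\le k'$, entrywise,
$$|E\varphi_k(X_{t_k})\varphi_{k'}(X_{t_{k'}})|\le KN_{B_k}N_{B_{k'}}\Big(\|P_{t_k}(x_0,\cdot)-\pi\|+\int\|P_{t_{k'}-t_k}(x,\cdot)-\pi\|\,\pi(dx)\Big).$$
The bracket is small when $t_k$ and $t_{k'}-t_k$ are large. The weights $N_{B_k}/n$ have bounded sum. Those with $t_k$ in any interval of length $L$ sum to at most $K\sqrt{L/T_n}+o(1)$. Hence the centered average tends to zero in $L^2$.

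The same arguments, with $|B_k|\varphi$ in place of $\Phi_{B_k}$ for bounded Lipschitz $\varphi$, prove the assertion about $\pi_n$. ∎

Write $|\theta-\theta_0|_n^2=\varepsilon_n^2|\alpha-\alpha_0|^2+|\gamma-\gamma_0|^2$. Let $\mathrm{KL}_k(\theta)$ be the Kullback–Leibler divergence
$$\mathrm{KL}_k(\theta)=Q_k\log\frac{f_{B_k}(\cdot;\eta_k)}{f_{B_k}(\cdot;\eta_n(\hat X_k,\theta))}.$$

**Lemma 4.6.** *For every $\epsilon>0$ there is $\kappa>0$ such that, for large $n$, with probability at least $1-\epsilon$,*
$$\sum_k\mathrm{KL}_k(\theta)\ge\kappa n|\theta-\theta_0|_n^2\quad\text{for all }\theta,\qquad \Gamma_n\ge2\kappa I.$$

*Proof.* Let $r\ge8$ be a power of two. Call a full-length $B\in\mathcal B_r$ *covered* if every component is observed in both its first and its last eighth. The remaining members of $\mathcal B_r$ have total length at most $Kn/r+r$.

In a covered block, let $I_l$ run from the first to the last observation of component $l$. Put $\Psi_\eta(v)=iv\cdot a-\Psi(c^\top v)$. The vector $(Z^l(I_l))_l$ has log-characteristic function
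$$v\mapsto\int_B\Psi_\eta\big((v_l1_{I_l}(t))_l\big)dt .$$
The argument of $\Psi_\eta$ equals $v$ on at least three quarters of $B$. Thus, for two parameters $\eta,\eta'$, the supremum of the difference over $|v|\le v_0$ is at least $(r/2)\sup_{|v|\le v_0}|\Psi_\eta-\Psi_{\eta'}|$.

Choose $v_0=v_0(r)$ so that these logarithms lie in the unit disc, where the exponential is bi-Lipschitz. By Pinsker's inequality, the divergence for this block is at least
$$K_r^{-1}\sup_{|v|\le v_0}|\Psi_\eta-\Psi_{\eta'}|^2.$$

Now take $\eta=\eta_n(x,\theta)$ and $\eta'=\eta_n(x,\theta_0)$. Real and imaginary parts give the two lower bounds
$$K_r^{-1}\mathfrak d(x,\gamma)^2,\qquad K_r^{-1}\varepsilon_n^2|A(x,\alpha)-A(x,\alpha_0)|^2-K_r|\gamma-\gamma_0|^2 .$$
By independence and data processing, $\mathrm{KL}_k$ dominates the sum of either bound over the covered blocks in $B_k$, with $x=\hat X_k$.

The functions $\mathfrak d(x,\gamma)^2/|\gamma-\gamma_0|^2$ and $|A(x,\alpha)-A(x,\alpha_0)|^2/|\alpha-\alpha_0|^2$ are uniformly bounded and uniformly Lipschitz in $x$. Their $\pi_n$-integrals therefore converge uniformly to their $\pi$-integrals. Discarding the blocks that are not covered changes these integrals by at most $K/r+o(1)$.

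Choose $\iota_0>0$ with $P(\iota>\iota_0)>1-\epsilon/2$, and then $r$ with $K/r<\iota_0/4$. By (A5), a suitable convex combination of the two lower bounds proves the first assertion. Expanding it to second order at $\theta_0$ proves the second. ∎

### 4.5 Proof of Theorem 2.1

Write $\Delta_n=\sum_k\zeta_k$, where $\zeta_k=n^{-1/2}D(\hat X_k)^\top s_{B_k}(Y_k;\eta_k)$. Tameness and Lemma 4.4 give
$$\sum_k|E_k\zeta_k|\xrightarrow{P}0,\qquad \sum_{B_k\subset[0,tn]}E_k[\zeta_k\zeta_k^\top]-\Gamma_n(t)\xrightarrow{P}0,\qquad \sum_kE|\zeta_k|^4\to0.\tag{4.14}$$
They also give $\sum_kE|\zeta_k|^2\le K$.

*Part (ii).* Take a subsequence from Lemma 4.5. Its limit $\Gamma=\Gamma(1)$ is positive definite by Lemma 4.6. In case (E), the martingale central limit theorem proves (2.2).

In case (F), we use [9, Theorem 2.2.15] with zero reference martingale. Given (4.14) and the continuous limit $\Gamma(t)$, it yields stable convergence to $\Gamma^{1/2}\mathcal N$ provided that
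$$\sum_k\big|E_k[\zeta_kM(hB_k)]\big|\xrightarrow{P}0$$
for every bounded martingale $M$.

The mean of this sum is at most $K\|M_T-M_0\|_2$. By martingale representation and $L^2$ approximation, we may therefore take $M$ to be the compensated jump integral of a bounded predictable function that vanishes when $\Delta S\le\epsilon$. Then $\|M(hB_k)\|_{4/3}\preceq n^{-3/4}$, while $\|\zeta_k\|_4\preceq n^{-1/2}$. Hölder's inequality verifies the condition.

*Part (i).* We first expand the likelihood of the augmented data $(Y_k^+)_k$. Put $\theta^v=\theta_0+vr_nu$ for $v\in[0,1]$. Let $p_k^v>0$ be the density of $Y_k^+$ under $\theta^v$, given the state at the start of $B_k$. That state is determined by the earlier augmented data. By the Markov property, the augmented likelihood ratio is
$$L_n^+=\prod_k(1+W_k)^2,\qquad W_k=\sqrt{p_k^1/p_k^0}\,(Y_k^+)-1 .$$

The cell data in $B_k$ have log-likelihood $\ell_k(v)=\sum_{e\subset B_k}\lambda_e(\eta_n(\bar X_e,\theta^v))$. By (4.3), under $\theta^v$ and uniformly in the starting state,
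$$\|\ell_k'(v)\|_p\preceq n^{-1/2},\qquad \|\ell_k''(v)\|_p\preceq(n\varepsilon_n)^{-1}.$$
Integrating out the unobserved cell data shows that $\partial_vp_k^v/p_k^v$ and $\partial_v^2p_k^v/p_k^v$ are the conditional expectations of $\ell_k'$ and $\ell_k''+(\ell_k')^2$ given $Y_k^+$. Hence $\|\partial_v^2\sqrt{p_k^v}\|_{L^2(dy)}\preceq(n\varepsilon_n)^{-1}$. By Taylor's formula and (4.1),
$$\sum_kE\big|2W_k-E_k[\ell_k'(0)\mid Y_k^+]\big|^2\preceq(n\varepsilon_n^2)^{-1},\tag{4.15}$$
and so the left side tends to zero.

We next identify this conditional score. Put
$$z_k=u^\top D(\hat X_k)^\top\sigma_{B_k}(\eta_k),\qquad z_k^+=Q_k[z_k\mid Y_k^+]=u^\top D(\hat X_k)^\top s_{B_k^+}(Y_k^+;\eta_k).$$
By (4.3), (4.12) and Hölder's inequality, $\sum_kE|\sqrt n\,\ell_k'(0)-z_k|=o(\sqrt n)$.

Let $\varsigma_k$ be the sign of $E_k[z_k\mid Y_k^+]-z_k^+$. The function $\varsigma_k(z_k-z_k^+)$ is tame and has $Q_k$-mean zero. Its $E_k$-mean is $E_k|E_k[z_k\mid Y_k^+]-z_k^+|$. By Lemma 4.4, the differences
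$$d_k=\sqrt n\,E_k[\ell_k'(0)\mid Y_k^+]-z_k^+$$
therefore satisfy $\sum_kE|d_k|=o(\sqrt n)$. Since $\sum_kE|d_k|^3\preceq n$, the Cauchy–Schwarz inequality gives $\sum_kEd_k^2=o(n)$.

Furthermore,
$$Q_k|z_k^+-\sqrt n\,u^\top\zeta_k|^2\le K\sup_{\mathcal K}\operatorname{tr}(\mathcal I_{B_k^+}-\mathcal I_{B_k}).$$
Combining this with (4.11), Lemma 4.4 and (4.15), we obtain
$$\sum_kE|2W_k-u^\top\zeta_k|^2\to0.$$

By (4.14), $\max_k|W_k|\to0$ in probability, and
$$2\sum_k(W_k-E_kW_k)=u^\top\Delta_n+o_p(1).$$
Both $\sum_kW_k^2$ and $\sum_kE_kW_k^2$ equal $\frac14u^\top\Gamma_nu+o_p(1)$. Finally, $E_k(1+W_k)^2=1$ gives $2E_kW_k=-E_kW_k^2$. Expanding the logarithm yields
$$L_n^+-\mathcal L_n\xrightarrow{P}0,\qquad \mathcal L_n=\exp\big(u^\top\Delta_n-\tfrac12u^\top\Gamma_nu\big).$$

The variable $\mathcal L_n$ depends only on the original observations. Their likelihood ratio $L_n$ is the conditional expectation of $L_n^+$ given those observations.

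By (4.2), each cell contributes at most $K/n$ to the Kullback–Leibler divergence of the full cell data under $\theta^1$ from their law under $\theta^0$. Data processing gives $E[L_n^+\log L_n^+]\le K$, so $(L_n^+)$ is uniformly integrable. For $M>0$,
$$\limsup_nE|L_n-\mathcal L_n\wedge M|\le\limsup_nE|L_n^+-\mathcal L_n\wedge M|\le\sup_nE(L_n^+-M)_+ .$$
The right side vanishes as $M\to\infty$. Since $\log\mathcal L_n$ is tight, $\log L_n-\log\mathcal L_n\to0$ in probability. ∎

### 4.6 Asymptotic behavior of $\hat\theta_n$

*Proof of Theorem 2.2.* Define $D(x,\theta)$ like $D(x)$, with $\theta$ in place of $\theta_0$. In the coordinates $(\varepsilon_n\alpha,\gamma)$, the $k$th summand of $\mathbb H_n$ has gradient
$$D(\hat X_k,\theta)^\top s_{B_k}\big(Y_k;\eta_n(\hat X_k,\theta)\big).$$
This function and its $\theta$-derivative are tame. Apply Lemma 4.4 and integrate along the segment from $\theta_0$ to $\theta$. Uniformly in $\theta$,
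$$\mathbb H_n(\theta)-\mathbb H_n(\theta_0)=-\sum_k\mathrm{KL}_k(\theta)+O_p(n^{1/2+\delta})\,|\theta-\theta_0|_n .$$
The left side is nonnegative at $\hat\theta_n$. By Lemma 4.6, for every $\delta>0$, the estimator lies with probability tending to one in
$$\Theta_n=\{\theta:|\theta-\theta_0|_n\le n^{-1/2+2\delta}\}.$$
For small $\delta$, (4.1) shows that the Euclidean diameter of $\Theta_n$ is bounded by a negative power of $n$.

The normalized Hessian is
$$r_n\partial_\theta^2\mathbb H_nr_n=\frac1n\sum_kD^\top(\partial_\eta s_{B_k})D+\frac1n\sum_k\operatorname{diag}\big(\varepsilon_n^{-1}s^a_{B_k}\!\cdot\partial^2_\alpha A,\ s^c_{B_k}\!\cdot\partial^2_\gamma C\big),$$
where $s^a,s^c$ are the two parts of the score. By Lemmas 4.1 and 4.4, the first term is $-\Gamma_n+o_p(1)$ uniformly on $\Theta_n$.

For the second term, $|Q_ks_{B_k}(\cdot;\eta_n(\hat X_k,\theta))|\preceq|\theta-\theta_0|_n$. Lemma 4.4 bounds this term on $\Theta_n$ by $O_p(\varepsilon_n^{-1}n^{-1/2+3\delta})=o_p(1)$.

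Thus $\hat\Gamma_n=\Gamma_n+o_p(1)$. With probability tending to one, $\hat\theta_n$ is an interior maximizer, and Taylor's formula gives
$$\Delta_n=(\Gamma_n+o_p(1))\,r_n^{-1}(\hat\theta_n-\theta_0).$$
Lemma 4.6 and tightness of $\Delta_n$ prove the expansion. Along every subsequence satisfying (2.2), the studentized error converges to $N(0,I)$. Hence it does so along the whole sequence. ∎

### 4.7 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Fix $\epsilon>0$. By Markov's inequality, choose constants $K_q$ such that, for each $n$, with probability at least $1-\epsilon$ the averages in (A4) are at most $K_q$ for all integers $q\ge1$.

The conclusions hold along every deterministic sequence of schemes obeying these bounds, and hence uniformly over such schemes. Condition on the scheme, and let $\epsilon\to0$. ∎

*Proof of Proposition 3.2.* The ergodic theorem gives (A4) almost surely, with nonrandom limiting averages. For each $c$ and $v$, the array $v^\top\mathcal I_{[i,j]^+}(c)v$ is stationary, nonnegative and integrable. It is subadditive by (4.5). Kingman's subadditive ergodic theorem shows that $n^{-1}\mathcal I_{[0,n]^+}(c)$ converges almost surely to a nonrandom $\mathcal I(c)$.

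By (4.5) and (4.11), $n^{-1}\mathcal I_{[0,n]}(c)$ has the same limit, and
$$F_n(t,x)\to t\,D(x)^\top\mathcal I(C(x,\gamma_0))D(x).$$
By (4.13), the limit is continuous and one null set serves for all $x$. Lemma 4.5 identifies every subsequential limit as the stated $\Gamma$. The conclusions thus hold for almost every scheme, and integrating over the scheme completes the proof. ∎

## A Some supplementary results

*Proof of Lemma 4.2.* We may take $t$ and $\delta$ small, and we suppress $\theta$. The Euler error will be absorbed into the Gaussian mark of the largest jump.

*Step 1: the clock.* Let $s_1\ge s_2$ be the two largest jumps of $S$ in $(0,t]$, and let $\tau$ be the time of $s_1$. Put
$$\epsilon=t+(S_t-s_1)^{1/2},\qquad b_0=t^{2/\beta+\delta}.$$
By (A1), $P(s_1\notin[b_0,t^{-2}])=O(t^2)$.

For $b\ge b_0$, the sum $S^{\le b}$ of the jumps not exceeding $b$ satisfies
$$E\exp(S^{\le b}/b)\le\exp(Ktb^{-\beta/2})\le\exp(Kt^{-\delta}).$$
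Take a union bound over dyadic $b$. Outside an event of probability $O(t^2)$, we have $S^{\le b}\le2t^{-2\delta}b$ for all $b\in[b_0,t^{-2}]$. Thus, outside an event of that order,
$$\epsilon^2\le Kt^{-2\delta}(s_2\vee b_0),\qquad s_2\vee b_0\le s_1\le t^{-2}.\tag{A.1}$$
Moreover, $P(s_2>v)\le Kt^2v^{-\beta}$, so
$$E[(s_2\vee b_0)\wedge1]\le Kt^{2/\beta}(1+|\log t|).$$

The squared Hellinger distance is jointly convex and at most $2$. Since $\delta$ is arbitrary, it suffices to prove
$$H^2\le K(t^{-4\delta}\epsilon^2+t^2)\tag{A.2}$$
conditionally on any $S$ satisfying (A.1) and $\epsilon\le1$.

*Step 2: the flow.* Fix such an $S$, and let $J'$ be $J$ without its jump at $\tau$. For predictable $U$ and $p\ge2$, the Burkholder and Minkowski inequalities give
$$\Big\|\int_0^vU\,dJ'\Big\|_p^2\le K_p\sum_{s\le v,\ s\ne\tau}\|U_s\|_p^2\,\Delta S_s.\tag{A.3}$$

Let $\mathsf F(y)$ be the solution at time $t$ started from $y$ at time $\tau$. Under (A2), it has a $C^2$ version in $y$ whose derivatives solve the differentiated equations [19, Theorem V.40]. Apply (A.3) and Gronwall's inequality to those equations. This gives
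$$\sup_y\big(\|\nabla\mathsf F(y)-I\|_p+\|\nabla^2\mathsf F(y)\|_p\big)\le K_p\epsilon.$$
For $p>d$, Sobolev's inequality on unit cubes yields
$$E\sup_{|y-x|\le t^{-2}}|\nabla\mathsf F(y)-I|^p\le K_pt^{-2d}\epsilon^p .$$

Let $X(z)$ and $\bar X(z)$ be the exact and one-step Euler values at time $t$ when $\xi_\tau+\chi_\tau$ is set equal to $z$. Then
$$X(z)=\mathsf F\big(X_{\tau-}+\sqrt{s_1}\,C(X_{\tau-})z\big),\qquad \bar X(z)=\bar X(0)+\sqrt{s_1}\,C(x)z .$$
For $z=0$, (A.3) shows that the solution stays within $K_p\epsilon$ of $x$ in $L^p$. A second application of (A.3) gives
$$\|X_{\tau-}-x\|_p\le K_p\epsilon,\qquad \|X(0)-\bar X(0)\|_p\le K_p\epsilon^2.$$

Define $\omega(z)=s_1^{-1/2}C(x)^{-1}(X(z)-\bar X(z))$. Then $X(z)=\bar X(z+\omega(z))$, and
$$\nabla\omega(z)=C(x)^{-1}\,\nabla\mathsf F\big(X_{\tau-}+\sqrt{s_1}\,C(X_{\tau-})z\big)\,C(X_{\tau-})-I.$$
Use Markov's inequality with large $p$, together with (A.1). Outside an event of probability $O(t^2)$ that does not involve the mark at $\tau$,
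$$|\omega(0)|\le Kt^{-2\delta}\epsilon,\qquad \sup_{|z|\le2t^{-\delta}}|\nabla\omega(z)|\le Kt^{-\delta}\epsilon.$$

*Step 3: the Gaussian mark.* Condition also on all marks except $\xi_\tau$, so that $z\sim N(\chi_\tau,I)$. Multiply $\omega$ by a smooth cutoff with bounded gradient, equal to $1$ on $\{|z|\le t^{-\delta}\}$ and to $0$ outside $\{|z|\le2t^{-\delta}\}$. This changes the law of $z+\omega(z)$ by $O(t^2)$ in total variation. The modified map satisfies
$$\kappa:=\sup_z(|\omega|+|\nabla\omega|)\le Kt^{-2\delta}\epsilon.$$

If $\kappa\le1/2$, then $z\mapsto z+\omega(z)$ is a diffeomorphism. By a change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of the law of $z+\omega(z)$ from that of $z$ equals
$$E\Big[\tfrac12|\omega|^2+\operatorname{div}\omega-\log\det(I+\nabla\omega)\Big]\le K\kappa^2 .$$
This divergence dominates $H^2$. If $\kappa>1/2$, the bound $H^2\le K\kappa^2$ is trivial.

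Applying the map $\bar X$ to both variables cannot increase $H^2$. Averaging over the conditioned marks proves (A.2). ∎
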